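# Universality in invariant random-matrix models: A moment criterion at the soft edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unitary ensembles with a fixed weight of which only the right tail is prescribed. The tail is asymptotic to $e^{-2V(x)}$, where $V$ is analytic in a sector and grows like $x^\alpha$. Elsewhere the weight is an arbitrary measure with finite moments. For $\alpha\ge1$, which covers quartic and sextic tails, the largest eigenvalues obey the Airy law if and only if the measure is determined by its moments. For $\alpha>1/2$ they either obey the Airy law or converge with no rescaling, and an example shows that this alternative fails for every $0<\alpha<1/2$. When $\alpha>1/2$ and the tail is exactly $e^{-2V}$, we also obtain a rate of convergence and the best possible two-sided bounds on the width of the Airy edge.

## I. Introduction

A unitary-invariant one-matrix model is specified by a positive measure $\mu$ on the real line with finite moments, for instance $d\mu=e^{-2V}dx$ with a confinement potential $V$. We keep $\mu$ independent of $N$. The eigenvalues $\varepsilon_1\ge\dots\ge\varepsilon_N$ have the joint law

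$$\mathcal Z_N^{-1}\prod_{i<j}(\varepsilon_i-\varepsilon_j)^2\prod_i d\mu(\varepsilon_i).\tag{1}$$

They form a determinantal process whose kernel with respect to $\mu$ is built from the orthonormal polynomials:

$$\mathcal K_N(x,x')=\sum_{n<N}P_n(x)P_n(x').\tag{2}$$

Where $\mu$ has a density $w$, we write $K_N(x,x')=\sqrt{w(x)w(x')}\,\mathcal K_N(x,x')$. For the Gaussian unitary ensemble (GUE), the soft-edge limit of $K_N$ is [1,2]

$$K_{\rm GUE}(s,t)=\frac{\operatorname{Ai}(s)\operatorname{Ai}'(t)-\operatorname{Ai}'(s)\operatorname{Ai}(t)}{s-t}.\tag{3}$$

We say that the *Airy law* holds if there are $D_N$ and $\ell_N>0$ such that, for every $j$, the variables $(\varepsilon_i-D_N)/\ell_N$, $i\le j$, converge jointly in law to the $j$ largest points of the process with kernel (3).

Kanzieper and Freilikher [3] derived Eq. (3) for $V=x^4/2$ and $V=x^6/12$ from Shohat's differential equation. They found $\ell_N^{-3}=18D_N^5$ and $\ell_N^{-3}=\frac{225}{128}D_N^9$, respectively, and suggested that strong monotone confinement always gives the Airy law. Rigorous edge asymptotics have since been obtained for polynomial and Laguerre-type potentials [4], for Freud weights [5], and for $N$-dependent weights of finite smoothness [6]. Full expansions are known for regular one-cut polynomial models [7]. Levin and Lubinsky [8] reduced the problem for a broad class of weights to asymptotics on the diagonal.

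All these results place conditions on the whole weight or on its equilibrium measure. Purely local conditions are known for bulk and hard-edge limits at a fixed point, provided that $\mu$ is *determinate*, that is, no other measure has the same moments [9]. They do not cover a soft edge moving to infinity. Weak confinement is also known to change the statistics near the origin [10].

We ask how much of the result of Ref. [3] survives when the weight is known only in its right tail. We say that $\mu$ has a *tail of order* $\alpha$ if, on some half-line $(x_0,\infty)$,

$$d\mu=(1+o(1))\,e^{-2V(x)}dx,\qquad x\to+\infty.\tag{4}$$

Here $V$ is real on that half-line and analytic in a sector $|z|>x_0$, $|\arg z|<\theta$, and $V(z)/z^\alpha$ has a positive limit as $z\to\infty$ in the sector. Any nonconstant real polynomial with positive leading coefficient qualifies. The tail is *exact* if the $o(1)$ is absent. On $(-\infty,x_0]$ we assume only that the moments are finite, so gaps, atoms and singular parts are allowed.

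**Theorem 1.** *Let $\mu$ have a tail of order $\alpha>1/2$. The following are equivalent:*

*(a) the Airy law holds;*

*(b) $\varepsilon_1\to+\infty$ in probability;*

*(c) no measure carried by a half-line $(-\infty,x_1]$ has the same moments as $\mu$.*

*If $\alpha\ge1$, they are also equivalent to*

*(d) $\mu$ is determinate.*

*When they fail, $(\varepsilon_1,\dots,\varepsilon_j)$ converges in law without rescaling for every $j$, and the Airy law fails along every subsequence.*

**Corollary.** *Let $\mu$ have a tail of order $\alpha>1/2$. The Airy law holds if $\int_{-\infty}^0e^{\delta\sqrt{|x|}}d\mu<\infty$ for some $\delta>0$. It fails if $d\mu\ge e^{-2|x|^\gamma}dx$ on $(-\infty,0)$ for some $0<\gamma<1/2$.*

For example, take the potential equal to $x^4/2$ for $x\ge0$ and to $|x|^\gamma$ for $x\le0$. Its quartic edge obeys the Airy law exactly when $\gamma\ge1/2$.

The rest of the measure can thus destroy the edge. If the edge survives, however, its width is almost determined by its position.

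**Theorem 2.** *Let $\mu$ have an exact tail of order $\alpha>1/2$ and satisfy (c). There are $D_N\to\infty$ and $\ell_N>0$ such that, for every $M$, all large $N$ and all $s,t\ge-M$,*

$$\bigl|\ell_NK_N(D_N+\ell_Ns,D_N+\ell_Nt)-K_{\rm GUE}(s,t)\bigr|\le\frac{C_{\mu,M}\,V(D_N)^{-2/3}}{(1+s^2)(1+t^2)}.\tag{5}$$

*Define $k_N>0$ by*

$$\ell_N^{-3}=k_N^2\,V(D_N)^2/D_N^3.\tag{6}$$

*Then every limit point of $k_N$ lies between*

$$k_-=\frac{2\,\Gamma(\alpha+1)}{\sqrt\pi\,\Gamma(\alpha-\frac12)}\qquad\text{and}\qquad k_+=\frac{2\alpha\,\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha)}.\tag{7}$$

*For each $V$, both bounds are attained by suitable $\mu$.*

The threshold $1/2$ cannot be lowered.

**Theorem 3.** *Let $0<\alpha<1/2$ and $d\mu=e^{-2V}dx$, where*

$$V(x)=\begin{cases}x^\alpha,&x\ge0,\\ \cos(\pi\alpha)|x|^\alpha+A\min(|x|,1),&x\le0.\end{cases}\tag{8}$$

*If $A$ is large enough, then (b) and (c) hold, but the Airy law fails along every subsequence.*

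We shall use two classical extremal formulas. The largest zero of $P_N$ is

$$b_N=\max_{\deg P<N}\frac{\int x|P|^2d\mu}{\int|P|^2d\mu},\tag{9}$$

and

$$\mathcal K_N(z,\bar z)=\max_{\deg P<N}\frac{|P(z)|^2}{\int|P|^2d\mu}.\tag{10}$$

Condition (c) is equivalent to $b_N\to\infty$. Indeed, a measure on $(-\infty,x_1]$ with the same moments forces $b_N\le x_1$. Conversely, if $b_N$ is bounded, any limit point of the Gauss quadrature measures is such a measure.

Theorem 2 is proved in Secs. II–IV, Theorem 1 and the Corollary in Sec. V, and Theorem 3 in Sec. VI. As in Ref. [3], we start from a differential equation for the wavefunctions. Its coefficients are now unknown, but they obey bounds valid for every measure. We borrow the matrix of Fokas, Its and Kitaev [11], the Airy model matrix of Ref. [4], and Lubinsky's idea of comparing measures [12].

## II. Differential equation for the wavefunctions

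In Secs. II–IV we assume the hypotheses of Theorem 2 and take $N$ large. Positive constants $c,C$ do not depend on $N$, and $z=x+iy$.

After a dilation we may suppose that $V(z)/z^\alpha\to1$. Put $b=b_N$, $\Lambda=b^\alpha$ and $W(z)=V(bz)$. Then $\Lambda\to\infty$ and

$$W(z)/\Lambda\to z^\alpha\ \text{ locally uniformly in } S=\{|\arg z|<\theta\},\qquad W(t)\ge\tfrac12\Lambda t^\alpha\ \ (t\ge1).\tag{11}$$

In these three sections all polynomials and kernels refer to the rescaled measure $d\nu(t)=b^{-1}d\mu(bt)$. It has mass at most $1$ and density $e^{-2W}$ on $(x_0/b,\infty)$. The largest of the zeros $z_j$ of $P_N$ is now $1$.

Let $a_N$ be the ratio of the leading coefficients of $P_{N-1}$ and $P_N$. For $\kappa>0$ and real $\tau$, set

$$p=\sqrt{a_N}\,P_N/\kappa,\qquad\tilde p=\sqrt{a_N}\,(\kappa P_{N-1}+\tau P_N).$$

The Christoffel–Darboux formula reads

$$\mathcal K_N(z,z')=\frac{p(z)\tilde p(z')-\tilde p(z)p(z')}{z-z'}.\tag{12}$$

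By interlacing, $f=\tilde p/p$ is a real constant plus $\sum_jc_j/(z-z_j)$ with $c_j>0$. We choose $\kappa,\tau$ so that $f(i)=-i$. In particular, $\sum_jc_j/(1+z_j^2)=1$.

Let $q_n(z)=\int P_n(t)(z-t)^{-1}d\nu(t)$, and let $q,\tilde q$ be the same transforms of $p,\tilde p$. Integrating Eq. (12) gives $p\tilde q-\tilde pq=1$. Orthogonality gives $\int P_mP_n(z-t)^{-1}d\nu=P_m(z)q_n(z)$ for $m\le n$. Hence $q$ has no nonreal zeros, and with $g=\tilde q/q$ we have

$$h:=pq=\int\frac{p(t)^2\,d\nu(t)}{z-t}=\frac1{g-f}.\tag{13}$$

The same identities show that $g_0=q_{N-1}(z)/q_N(z)$ satisfies

$$\int\frac{|P_{N-1}(t)-g_0P_N(t)|^2}{z-t}\,d\nu(t)=\frac{\bar g_0}{a_N}.$$

Since $g=\kappa^2g_0+\kappa\tau$, it follows that $\operatorname{Im}g>0>\operatorname{Im}f$ for $y>0$. The Schwarz–Pick lemma now gives $|f'|\le|\operatorname{Im}f|/y$ and $|g'|\le\operatorname{Im}g/y$. Together with $f(i)=-i$, it also bounds $|f|$ and $1/|\operatorname{Im}f|$ by $(1+|z|^2)/y$. As $1/|h|\ge\operatorname{Im}g+|\operatorname{Im}f|$, we obtain

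$$|f|,\,|h|\le\frac{1+|z|^2}{y},\qquad|hf'|\le\frac1y,\qquad|h^2f'g'|\le\frac1{4y^2}.\tag{14}$$

Introduce the wavefunction $\psi=pe^{-W}$ and the matrix

$$\Psi=\begin{pmatrix}pe^{-W}&qe^{W}\\ \tilde pe^{-W}&\tilde qe^{W}\end{pmatrix}=T\begin{pmatrix}\psi&0\\0&1/\psi\end{pmatrix},\qquad T=\begin{pmatrix}1&h\\f&1+fh\end{pmatrix}.\tag{15}$$

Both $\Psi$ and $T$ have determinant $1$. On $(x_0/b,\infty)$ the boundary values satisfy $\Psi_+=\Psi_-\left(\begin{smallmatrix}1&-2\pi i\\0&1\end{smallmatrix}\right)$. This jump is constant, so $\Psi'=\mathcal A\Psi$ with $\mathcal A$ analytic on any given compact subset of $S$ and real on the real axis. This is our substitute for Shohat's equation.

With $u=\psi'/\psi$, direct differentiation gives

$$T^{-1}\mathcal AT=\begin{pmatrix}u-hf'&-h^2g'\\f'&hf'-u\end{pmatrix}.$$

Therefore the analytic function $Q_N=-\Lambda^{-2}\det\mathcal A$ satisfies

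$$\Lambda^2Q_N=(u-hf')^2-h^2f'g'.\tag{16}$$

By Eq. (14),

$$\min_\pm\bigl|u\pm\Lambda\sqrt{Q_N}\bigr|\le\frac3{2|y|}.\tag{17}$$

Bounds that blow up at the real axis will be improved by the following standard device.

**Lemma 1.** *Let $\varphi$ be analytic on a disc $|z-a|\le r$ with real $a$. If $|\varphi|\le C|y|^{-m}$ on the boundary, with $m$ a positive integer, then $|\varphi(z)|\le C(2r)^m|(z-a)^2-r^2|^{-m}$ inside.*

This is the maximum principle, since $|(z-a)^2-r^2|=2r|y|$ on the boundary.

## III. Global density and the width of the edge

### A. The limiting potential

From $|h(i)|\le1$ we get

$$\int\frac{p(t)^2\,d\nu(t)}{1+t^2}\le1.\tag{18a}$$

From $1\le P_0^2\le\mathcal K_N(z,\bar z)=|p|^2|\operatorname{Im}f|/|y|$ and Eq. (14) we get

$$|p(z)|^2\ge\frac{y^2}{1+|z|^2}.\tag{18b}$$

These imply

$$\ln|p(z)|\le C\Lambda(1+|z|)^{1/2}.\tag{19}$$

To see this, note that $p$ increases on $(1,\infty)$, so Eq. (18a) restricted to $[9,10]$ gives $\ln p(9)\le C\Lambda$. Next, $\ln|2zp(z)|$ is harmonic and positive in the region $\operatorname{Re}\sqrt z>2$. For $|y|\ge1$, positivity follows from Eq. (18b). For $|y|<1$ we have $x>3$, so $|p(z)|\ge|p(1+i)|\ge3^{-1/2}$. Harnack's inequality in the variable $\sqrt z$ gives $\ln p(x)\le C\Lambda\sqrt x$ for $x\ge9$. Finally, $|p(z)|\le p(|z|+9)$ because all $z_j\le1$.

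By compactness of subharmonic functions, every subsequence has a further subsequence along which $\Lambda^{-1}\ln|p|$ converges to a subharmonic function $L$. We work along such a subsequence until the end of Sec. IV. The convergence holds in $L^1_{\rm loc}(\mathbb C)$ and locally uniformly off $(-\infty,1]$. The measures $\Lambda^{-1}\sum_j\delta_{z_j}$ converge vaguely to the Riesz measure $\sigma$ of $L$. Integrals of $\Lambda^{-1}\ln|p|$ over compact real intervals $I$ also converge, since $\int_I\ln|x-t|\,dx$ is continuous in $t$.

Equations (18b), (19) and Hadamard's representation give

$$0\le L(z)\le C(1+|z|)^{1/2},\qquad\frac{p'(z)}{\Lambda p(z)}\to G(z)=\int\frac{d\sigma(t)}{z-t}.\tag{20}$$

In particular $\sum_j(2-z_j)^{-1}\le C\Lambda$, so $|u|\le C\Lambda/|y|$ on compact subsets of $S$. By Eq. (17) and Lemma 1, the $Q_N$ are locally bounded in $S$. Vitali's theorem then gives, locally uniformly in $S$,

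$$Q_N\to Q=U^2,\qquad U(z)=G(z)-\alpha z^{\alpha-1}.\tag{21}$$

Since $Q$ is analytic, $U$ extends continuously from the upper half-plane to $(0,\infty)$. There $\sigma$ has density $|\operatorname{Im}U|/\pi$, and

$$F(x)=x^\alpha-L(x)$$

is continuously differentiable with $F'=-\operatorname{Re}U$. Because $Q$ is real, $U$ is at each point either real or purely imaginary. Also, Jensen's inequality and Eq. (18a) give $\int_IF\,dx\ge0$ for every compact interval $I\subset(0,\infty)$. Thus, on $(0,\infty)$,

$$0\le F(x)\le x^\alpha,\qquad F'=0\ \text{ on }\operatorname{supp}\sigma.\tag{22}$$

### B. Absence of gaps

Call a component of $(0,\infty)\setminus\operatorname{supp}\sigma$ a gap. Convexity is the usual means of excluding gaps [13]. Here the convexity comes from the inequality $L\ge0$.

**Lemma 2.** *The function $\sqrt x\,L(x)$ is concave on every gap.*

*Proof.* The Green function of $\mathbb C\setminus(-\infty,0]$ with pole $t>0$ is

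$$\mathcal G(z,t)=\ln\left|\frac{\sqrt z+\sqrt t}{\sqrt z-\sqrt t}\right|.$$

The function $H=L+\int_{(0,1]}\mathcal G(\cdot,t)\,d\sigma(t)$ is nonnegative and harmonic in that domain. Its Poisson representation in the variable $\sqrt z$ gives

$$\sqrt x\,H(x)=c_0x+\int\frac{x}{x+s^2}\,d\rho(s),\qquad c_0\ge0,\quad\rho\ge0,$$

which is concave. On the other hand, $\sqrt x\,\mathcal G(x,t)$ equals

$$2\sum_{n\ge0}\frac{x^{n+1}t^{-n-1/2}}{2n+1}\quad(x<t),\qquad 2\sum_{n\ge0}\frac{t^{n+1/2}x^{-n}}{2n+1}\quad(x>t).$$

Both series are convex in $x$. Subtracting the Green potential from $H$ proves the lemma. ∎

Since $\alpha>1/2$, the function $\phi=\sqrt x\,F$ is strictly convex on every gap. By Eq. (22), $\phi'\ge0$ on the support and $\phi\ge0=\phi(0+)$. Hence $\phi$ is nondecreasing on $(0,\infty)$ and strictly increasing on every gap.

In particular $F>0$ on $(1,\infty)$. Using Eqs. (11) and (19) for large $t$, we obtain for each $\delta>0$

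$$\psi(t)^2\le e^{-c_\delta\Lambda t^\alpha},\qquad t\ge1+\delta.\tag{23}$$

We claim that $F(1)=0$. Since $p$ is orthogonal to $p(t)/(t-1)$,

$$\int_a^{2a}\psi^2dt\le\int_1^\infty\frac{\psi^2\,dt}{t-1},\qquad0<a<\tfrac12.$$

By Jensen's inequality and Eq. (22), the left side is at least $\exp[-2\Lambda(2a)^\alpha-o(\Lambda)]$. Suppose that $F(1)>0$, and choose $\delta$ with $L(1+\delta)<1$. As $p^2/(t-1)$ increases for $t>1$, the integrand on the right is at most $\exp[2\Lambda(L(1+\delta)-1)+o(\Lambda)]$ on $(1,1+\delta)$. With Eq. (23), the right side is at most $e^{-c\Lambda}$, where $c$ does not depend on $a$. This is a contradiction for small $a$.

Thus $\phi$ vanishes on $(0,1]$. This whole interval lies in the support, and $U$ is purely imaginary on it.

### C. Two sum rules

Let $\mathcal C$ be the positively oriented circle $|z-1|=1$. We use the loop form of Euler's beta integral,

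$$\frac1{2\pi i}\oint_{\mathcal C}z^{a-1}(z-1)^{-m}dz=\frac{\Gamma(a)}{\Gamma(m)\Gamma(a-m+1)},\qquad a>0.\tag{24}$$

The function $L$ is nonnegative, locally bounded, and harmonic off $(-\infty,1]$. Its Poisson representation for $x>1$ is therefore

$$\frac{L(x)}{\sqrt{x-1}}=c_1+\frac1\pi\int_{-\infty}^1\frac{L(t)\,dt}{\sqrt{1-t}\,(x-t)}.$$

On $(0,1)$ we have $L(t)=t^\alpha$. Collapsing $\mathcal C$ onto this interval shows that, for $1<x<2$,

$$\frac{F(x)}{\sqrt{x-1}}=\frac1{2\pi i}\oint_{\mathcal C}\frac{z^\alpha\,dz}{\sqrt{z-1}\,(z-x)}-c_1-\frac1\pi\int_{-\infty}^0\frac{L(t)\,dt}{\sqrt{1-t}\,(x-t)}.$$

The right side is analytic at $x=1$, and it vanishes there because $F(1)=F'(1)=0$. Differentiating it and using Eq. (24), we find $F(x)\sim\frac23k(x-1)^{3/2}$, where

$$k=k_-+\frac3{2\pi}\int_{-\infty}^0\frac{L(t)\,dt}{(1-t)^{5/2}}\ \ge\ k_->0.\tag{25}$$

Hence $Q$ has a simple zero at $1$, with $Q'(1)=k^2$. Near that point $U=-\sqrt Q$, where the root is positive for $x>1$.

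For the second rule, take $\omega(z)=z^{1/2}(z-1)^{-3/2}$. It is analytic off $[0,1]$ and is $O(1/z)$ at infinity. The product $U\omega$ continues across $(0,1)$ and has a simple pole at $1$ with residue $-k$. Near $0$ it is $O(|z|^{1/2}/|y|)$. Lemma 1 on the discs $|z-a|\le a/2$ improves this to $O(|z|^{-1/2})$ in the right half-plane, so the residue theorem applies on $\mathcal C$.

The integral $(2\pi i)^{-1}\oint_{\mathcal C}\omega(z)(z-t)^{-1}dz$ equals $0$ for $0<t\le1$ and $-\omega(t)$ for $t\le0$. Inserting Eqs. (20), (21) and (24), we obtain

$$k=k_+-\int_{-\infty}^0\frac{|t|^{1/2}\,d\sigma(t)}{(1-t)^{3/2}}\ \le\ k_+.\tag{26}$$

If $\mu$ vanishes on $(-\infty,0)$, so does $\sigma$, and $k=k_+$. If $\mu$ has density $e^{-\sqrt{|x|}}$ there, then Eq. (18a), Jensen's inequality and $\sqrt b=o(\Lambda)$ give $\int_IL\,dx\le0$ for every compact negative interval. Then $L=0$ almost everywhere on the negative axis, and $k=k_-$. Both measures satisfy (c) by Lemma 4 below.

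## IV. Soft-edge scaling limit

By Hurwitz's theorem, the zero $d$ of $Q_N$ nearest to $1$ is real and simple, and $d\to1$. Define $\zeta$, $X$ and $\xi$ by

$$\tfrac23\zeta^{3/2}=\int_d^z\sqrt{Q_N},\qquad X=\Lambda^{2/3}\zeta,\qquad\xi=\tfrac23X^{3/2}.$$

On a small fixed disc $|z-1|\le2r$ the maps $\zeta$ are conformal and converge to a conformal map $\zeta_\infty$. They are real on the real axis, where we may assume $\zeta'\ge\zeta'(d)/2>0$.

For $\pm y>0$, put $\chi=\pi(\operatorname{Bi}\mp i\operatorname{Ai})$ and

$$\Phi=\begin{pmatrix}\Lambda^{1/6}\operatorname{Ai}(X)&\Lambda^{1/6}\chi(X)\\ \Lambda^{-1/6}\operatorname{Ai}'(X)&\Lambda^{-1/6}\chi'(X)\end{pmatrix}=T_0\begin{pmatrix}e^{-\xi}&0\\0&e^{\xi}\end{pmatrix}.\tag{27}$$

This matrix has determinant $1$ and the same jump as $\Psi$. Thus $E=\Psi\Phi^{-1}$ is analytic in the disc, real on the real axis, and has determinant $1$.

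By the standard Airy asymptotics, $T_0$ is uniformly bounded on the half-annulus $\mathcal R=\{r/2\le|z-1|\le r,\ y>0\}$. At each point of $\mathcal R$,

$$T_0\to\zeta_\infty^{-1/4}\begin{pmatrix}1&1\\-\sqrt{\zeta_\infty}&\sqrt{\zeta_\infty}\end{pmatrix}\begin{pmatrix}1/(2\sqrt\pi)&0\\0&\sqrt\pi\end{pmatrix}.\tag{28}$$

The next lemma replaces the fitting argument by which the amplitude of the wavefunction was found in Ref. [3].

**Lemma 3.** *The matrices $E$ are uniformly bounded on $|z-1|\le r/2$.*

*Proof.* On $\mathcal R$ we have $|\xi'|=\Lambda|Q_N|^{1/2}\asymp\Lambda$. On the connected part where $y\ge C_0/\Lambda$, with $C_0$ large, only one sign can satisfy Eq. (17). It is the plus sign, because $U=-\sqrt Q$. On the remaining part, $|\xi'|\le C/y$. Hence $|u+\xi'|\le C/y$ throughout $\mathcal R$.

Put $\eta=\psi e^\xi$ and $\lambda_N=|\eta(1+ir)|$. Integrate $\eta'/\eta=u+\xi'$ along the vertical radius and then along circular arcs. For some fixed $m$ this gives

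$$cy^m\le|\eta|/\lambda_N\le Cy^{-m}\quad\text{on }\mathcal R.\tag{29}$$

Moreover,

$$ET_0=T\begin{pmatrix}\eta&0\\0&1/\eta\end{pmatrix}.\tag{30}$$

By Eqs. (14), (29), (30), reflection and Lemma 1, the matrices $E/(\lambda_N+\lambda_N^{-1})$ are locally bounded in $|z-1|<r$.

Suppose that $\lambda_N$ tends to $0$ or $\infty$ along a subsequence, and let $E_\infty$ be an analytic limit of these matrices. At interior points of $\mathcal R$, both $T$ and $T^{-1}$ stay bounded. So one column of Eq. (30) has exact order $\lambda_N+\lambda_N^{-1}$, while the other tends to zero. By Eq. (28), $E_\infty\ne0$ and $E_\infty(1,\pm\sqrt{\zeta_\infty})^{\mathsf T}=0$ on an open set, for one choice of sign. This would make $\sqrt{\zeta_\infty}$ meromorphic at the simple zero of $\zeta_\infty$, which is impossible. Therefore $\lambda_N\asymp1$. ∎

Write $E(x)^{-1}E(x')=I+(x'-x)B(x,x')$. By Lemma 3, $B$ and its first derivatives are bounded for $x,x'$ within $r/4$ of $1$. If $v$ is the first column of $\Phi$, Eq. (12) becomes

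$$K_N(x,x')=\frac{X(x)-X(x')}{x-x'}\,K_{\rm GUE}\bigl(X(x),X(x')\bigr)-\det\bigl(v(x),B(x,x')v(x')\bigr).\tag{31}$$

When $X(x)$ and $X(x')$ are bounded below, the last determinant is

$$\Lambda^{1/3}B_{21}(x,x')\operatorname{Ai}(X(x))\operatorname{Ai}(X(x'))+O\bigl(e^{-X(x)-X(x')}\bigr).$$

We define the scaling by

$$x_s=d+\ell(s-\beta),\qquad\ell=\frac1{X'(d)}=\bigl(\Lambda^2Q_N'(d)\bigr)^{-1/3},\qquad\beta=\ell\Lambda^{1/3}B_{21}(d,d).$$

Note that $\beta=O(\Lambda^{-1/3})$.

First let $s,t\ge-M$ and $x_s,x_t\le1+r/4$. Then $X(x_s)=s-\beta+O(\ell(1+s^2))$ and $X(x_s)\ge s/2-C$. Up to errors $O(\ell(1+|s|+|t|))$, the difference quotient in Eq. (31) multiplied by $\ell$ equals $1$, and $B_{21}(x_s,x_t)$ equals $B_{21}(d,d)$. The decay of the Airy functions absorbs the polynomial factors, and we get

$$\ell K_N(x_s,x_t)=K_{\rm GUE}(s-\beta,t-\beta)-\beta\operatorname{Ai}(s)\operatorname{Ai}(t)+O\bigl(\Lambda^{-2/3}e^{-(s+t)/2}\bigr).$$

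Since $(\partial_s+\partial_t)K_{\rm GUE}=-\operatorname{Ai}(s)\operatorname{Ai}(t)$, the terms linear in $\beta$ cancel:

$$\ell K_N(x_s,x_t)=K_{\rm GUE}(s,t)+O\bigl(\Lambda^{-2/3}e^{-(s+t)/2}\bigr).\tag{32}$$

For $x\ge1+r/4$, Eqs. (12) and (23) give

$$K_N(x,x)=\psi(x)^2\sum_j\frac{c_j}{(x-z_j)^2}\le Ce^{-c\Lambda x^\alpha}.$$

In this range $s\asymp\Lambda^{2/3}x_s$. Hence, if $x_s$ or $x_t$ exceeds $1+r/4$, the Cauchy–Schwarz inequality bounds each of $|\ell K_N(x_s,x_t)|$ and $|K_{\rm GUE}(s,t)|$ by $C\Lambda^{-2/3}(1+s^2)^{-1}(1+t^2)^{-1}$.

Return to the original variable by setting $D_N=b(d-\ell\beta)$ and $\ell_N=b\ell$. Then $V(D_N)\sim\Lambda$, Eq. (5) holds, and $k_N\to k\in[k_-,k_+]$. The definitions of $d$, $\ell$ and $\beta$ do not depend on the subsequence. Since every subsequence contains one of the kind considered, Theorem 2 holds for the whole sequence. ∎

Equation (5) implies the Airy law, by Hadamard's inequality and dominated convergence in the Fredholm series.

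## V. The moment criterion

We return to the measure $\mu$ and recall two classical facts [14].

- If $\mu$ is determinate, then $\mathcal K_\infty(z,\bar z)=\sum_n|P_n(z)|^2$ is infinite except at the atoms of $\mu$.
- If $\mu$ is indeterminate, then $\mathcal K_N$ converges locally uniformly in $\mathbb C^2$, and $\mathcal K_\infty(z,\bar z)\le C_\delta e^{\delta|z|}$ for every $\delta>0$ (M. Riesz).

The next lemma is the familiar half-line form of Riesz's bound.

**Lemma 4.** *Suppose that $\mu$ is indeterminate and has the same moments as a measure $\tilde\mu$ on $(-\infty,x_1]$. Then $\mathcal K_\infty(z,\bar z)\le Ce^{\sqrt{|z|}}$, and $\int e^{\delta\sqrt{|x|}}d\mu=\infty$ for all $\delta>0$.*

*Proof.* Let $\mu^*$ be the even measure whose image under $t\mapsto x=x_1+1-t^2$ is $\tilde\mu$. Up to signs, its orthonormal polynomials are $P_n(x)$ and $tR_n(x)$, where the $R_n$ are orthonormal for $(x_1+1-x)\tilde\mu\ge\tilde\mu$. Equation (10) gives $\sum|R_n|^2\le\sum|P_n|^2<\infty$, so $\mu^*$ is indeterminate. Riesz's bound for $\mu^*$ is the first claim.

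If the integral were finite, we would have $\int t^{2n}d\mu^*=\int(x_1+1-x)^nd\mu\le C^{n+1}(2n)!$. Carleman's criterion would then make $\mu^*$ determinate. ∎

Let $\mu$ have a tail of order $\alpha>1/2$. The limit of the mean number of positive eigenvalues is

$$\mathcal N(\mu)=\int_{(0,\infty)}\mathcal K_\infty(x,x)\,d\mu(x).\tag{33}$$

We use the standard fact that the number of points of a determinantal process in a set is a sum of independent Bernoulli variables.

*Step 1: if $\mathcal N=\infty$, then (b) holds.* The function $\mathcal K_\infty(x,x)$ is either locally bounded or infinite throughout the tail. In both cases its integral over every $(R,\infty)$ diverges. Therefore

$$\Pr(\varepsilon_1\le R)\le\exp\Bigl(-\int_{(R,\infty)}\mathcal K_N(x,x)\,d\mu\Bigr)\to0.$$

*Step 2: if $\mathcal N<\infty$, then (a) and (b) fail.* In this case $\mu$ is indeterminate, and $\mathcal K_N\to\mathcal K_\infty$ in trace norm on every $(R,\infty)$. The limiting trace tends to infinity as $R\to-\infty$. So $(\varepsilon_1,\dots,\varepsilon_j)$ converges in law to the $j$ largest points of the process with kernel $\mathcal K_\infty$, and (b) fails. The limit of $\varepsilon_1$ is unbounded above, hence nondegenerate.

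Suppose that the Airy law held along a subsequence. By convergence of types, $D_N\to D$ and $\ell_N\to\ell>0$, so the limiting process would be an affine image of the Airy process. Comparing one- and two-point functions gives

$$\frac{\mathcal K_\infty(x,x')^2}{\mathcal K_\infty(x,x)\mathcal K_\infty(x',x')}=\frac{K_{\rm GUE}(s,t)^2}{K_{\rm GUE}(s,s)K_{\rm GUE}(t,t)},\qquad x=D+\ell s,\quad x'=D+\ell t.$$

Take $t$ to be a zero of $\operatorname{Ai}$. The right side then has $\asymp R^{3/2}$ zeros in $-R\le s\le0$. But $\mathcal K_\infty(\cdot,x')$ is a nonzero entire function of exponential type and has only $O(R)$ such zeros. This is a contradiction.

*Step 3: conditions for $\mathcal N<\infty$.* The support of $\mu$ is unbounded above, so (d) implies (c). If (c) fails, Lemma 4 applies and gives $\mathcal N<\infty$, since $\alpha>1/2$. If $\alpha\ge1$ and (d) fails, Riesz's bound already gives $\mathcal N<\infty$.

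For exact tails, Theorem 2 shows that (c) implies (a). Steps 1–3 then prove Theorem 1 for exact tails, and show that its conditions are equivalent to $\mathcal N=\infty$. It remains to prove that (c) implies (a) in general.

*Step 4: removing exactness.* For large $Y>0$, let $\mu_Y$ and $\mu'_Y$ agree with $\mu$ on $(-\infty,Y]$ and have densities $e^{-2V}$ and $2e^{-2V}$, respectively, on $(Y,\infty)$. Both have exact tails.

We have $\mu\le\mu'_Y\le4\mu$, and $\mu'_Y-\mu$ is carried by the positive axis. By Eq. (9) and (c), $b_N(\mu'_Y)\ge b_N(\mu)/4\to\infty$. Hence $\mathcal N(\mu'_Y)=\infty$. By Eq. (10), $\mathcal N(\mu_Y)=\infty$ too, so Theorem 2 applies to $\mu_Y$.

Now $(1-\delta_Y)\mu_Y\le\mu\le(1+\delta_Y)\mu_Y$ with $\delta_Y\to0$. The kernel (2) is the bilinear form of the inverse moment matrix, and inversion reverses the order of positive matrices. Thus the kernel $\mathcal K_N^Y$ of $\mu_Y$ satisfies, for all $N$,

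$$|\mathcal K_N(x,x')-\mathcal K^Y_N(x,x')|\le2\delta_Y\sqrt{\mathcal K^Y_N(x,x)\,\mathcal K^Y_N(x',x')}.$$

Let $Y=Y_N\to\infty$ sufficiently slowly, and use the centering and scale of $\mu_{Y_N}$. Then Eq. (5) holds for $\mu$ with $o(1)$ in its numerator. This gives (a) and proves Theorem 1. ∎

The first part of the Corollary follows because Lemma 4 rules out the failure of (c). For the second part, $e^{-2|x|^\gamma}dx$ on $(-\infty,0)$ with $\gamma<1/2$ is the classical example of an indeterminate measure [14]. Lemma 4 for that measure and Eq. (10) give $\mathcal K_\infty(x,x)\le Ce^{\sqrt{|x|}}$ for $\mu$. Hence $\mathcal N(\mu)<\infty$. ∎

## VI. Weak confinement potential

We now take the potential (8), with $0<\alpha<1/2$. Put $V_0(z)=\operatorname{Re}z^\alpha$. This function is continuous on $\mathbb C$ and is at least $\cos(\pi\alpha)|z|^\alpha$. On the real axis, $V_0\le V\le V_0+A$.

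For any polynomial $P$, the function $P(z)e^{-z^\alpha}$ is analytic off $(-\infty,0]$ and decays at infinity. Cauchy's formula gives, for $x>0$,

$$|P(x)|e^{-x^\alpha}\le\frac1\pi\int_{-\infty}^0\frac{|P(t)|e^{-V_0(t)}}{x-t}\,dt\le\frac{e^A}{\pi\sqrt x}\,\|P\|_{L^2(\mu)}.$$

By Eq. (10),

$$K_N(x,x)\le\frac{e^{2A}}{\pi^2x}\qquad\text{for all }N\text{ and }x>0.\tag{34}$$

For a bound in the other direction we use the Mittag-Leffler function $\mathcal E(z)=\sum_nz^n/\Gamma(1+n/\alpha)$. Its classical asymptotic formula [15] is

$$\mathcal E(z)=\alpha\sum_m\exp\bigl(|z|^\alpha e^{i\alpha(\arg z+2\pi m)}\bigr)+O(1),$$

where the sum runs over integers with $|\arg z+2\pi m|\le\pi/(2\alpha)$. Hence $|\mathcal E(z)|\le Ce^{V_0(z)}$ everywhere, and $\mathcal E(x)\ge ce^{x^\alpha}$ for $x\ge0$.

For $0\le r<1$, the function $\mathcal E_r(x)=\mathcal E(rx)$ is a limit of polynomials in $L^2((1+|x|)\mu)$. Indeed, let $\varphi$ be orthogonal to all polynomials in that space. By the upper bound on $\mathcal E$ and the continuity of $V_0$, the scalar product $\langle\mathcal E_r,\varphi\rangle$ is analytic in $r$ in a complex neighborhood of $[0,1)$. All its derivatives at $r=0$ vanish, so it vanishes on $[0,1)$.

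Put $R=(1-r^\alpha)^{-1/\alpha}$, which can be any number at least $1$. Then $\mathcal E_r^2e^{-2V_0}$ is at most $Ce^{-2V_0(x/R)}$ on the whole line, and at least $ce^{-2V_0(x/R)}$ for $x>0$. With constants depending only on $\alpha$,

$$\int\mathcal E_r^2\,d\mu\le CR,\qquad\int_R^\infty\mathcal E_r^2\,d\mu\ge cR,\qquad\int x\,\mathcal E_r^2\,d\mu\ge(c-Ce^{-2A})R^2-C.\tag{35}$$

Approximate $\mathcal E_r$ by polynomials. For large $A$, Eqs. (9) and (35) give $b_N\to\infty$, which is (c). Equations (10) and (35) give $\int_R^\infty\mathcal K_\infty(x,x)\,d\mu\ge c/C$ for every $R\ge1$. These integrals must therefore all be infinite, and (b) follows as in Step 1.

Suppose that the Airy law held along a subsequence. The Tracy–Widom distribution has full support and $\Pr(\varepsilon_1>0)\to1$, so $D_N/\ell_N\to+\infty$. For every $j$, the $j$ largest eigenvalues would then lie in $[D_N/2,2D_N]$ with probability tending to one. But Eq. (34) bounds the mean number of eigenvalues there by $\pi^{-2}e^{2A}\ln4$. This contradiction proves Theorem 3. ∎

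## VII. Concluding remarks

For the two potentials of Ref. [3], the Airy law at the upper edge needs only the right tail of the weight and the determinacy of the moment problem, and determinacy is necessary. When the tail is exact, Theorem 2 gives the following asymptotic bounds, whatever the rest of the determinate measure may be.

| Tail potential | Quantity | Sharp lower bound | Even weight [3] | Sharp upper bound |
|---|---|---|---|---|
| $x^4/2$ | $\ell_N^{-3}/D_N^5$ | $\left(\frac{64}{5\pi}\right)^2\approx16.60$ | $18$ | $\left(\frac{35}{8}\right)^2\approx19.14$ |
| $x^6/12$ | $\ell_N^{-3}/D_N^9$ | $\left(\frac{256}{63\pi}\right)^2\approx1.673$ | $\frac{225}{128}\approx1.758$ | $\left(\frac{693}{512}\right)^2\approx1.832$ |

The formulas of Ref. [3] for $\ell_N$ in terms of $D_N$ are thus asymptotically correct to within three percent for every such measure.

The exponent $2/3$ in Eq. (5) cannot be raised in general. For GUE we have $V(D_N)\asymp N$. The distribution of the scaled largest eigenvalue differs from the Tracy–Widom function $F_{\rm TW}$ by [7]

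$$N^{-2/3}\Bigl(\tfrac1{20}s^2F_{\rm TW}'-\tfrac3{40}F_{\rm TW}''\Bigr)+O(N^{-4/3}).$$

At this order, a change of $D_N$ and $\ell_N$ adds only a linear function of $s$ times $F_{\rm TW}'$. That cannot cancel the correction, because $F_{\rm TW}''/F_{\rm TW}'=o(s)$ as $s\to+\infty$.

Our results concern unitary symmetry and fixed weights with tails of the form (4). They do not decide the borderline case of a right tail of order exactly $\alpha=1/2$.
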